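# Random rates of convergence for the sieve estimator in the change-plane Cox model

Claude

*Autonomous unpublished manuscript*

## Summary

The sieve estimator in the change-plane Cox model updates each candidate direction by an inverse regression that slices both on the survival time and on the candidate's own plane. We ask which candidates this update improves. For $p$-dimensional normal covariates it leaves good candidates unchanged to first order, and it carries a distant candidate to the true direction only if the two are almost orthogonal. As a result, the estimator is not root-$n$-consistent for any $p\geqslant4$. With order $n$ random candidates and a threshold range above an explicit critical width, its rate is itself random. The error has exact order $n^{-1/(p-1)}$ on one event and order at most $n^{-p/(2p-2)}$ on another, and neither event has vanishing probability. Repeating the update gives rate $n^{-1/4}$, with a limiting density that vanishes at the truth. Reversing it strictly improves on sliced inverse regression.

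*Some key words:* Change-plane; Neutral fixed point; Nonregular asymptotics; Sieve estimation; Sliced inverse regression; Subgroup discovery.

## 1. Introduction

A sieve estimator can be no more accurate than the best point of its sieve. Wei & Kosorok (2018) fit the change-plane Cox model over a sieve built in two stages. The first lists $O(n)$ directions without using the outcomes. The second updates each direction by sliced inverse regression (Li, 1991), grouping observations by survival time and by the side of the candidate plane on which they lie; see also Wei & Kosorok (2013). A list of $n$ directions in $\mathbb R^p$ resolves angles only to order $n^{-1/(p-1)}$, so anything better must come from the second stage. In this paper we ask which candidates that stage improves, by how much, and what happens when it is applied to its own output.

We work with the reduced model used in their simulations.

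*Assumption* 1. The survival time $T^\circ$ has hazard function
$$\lambda(t\mid X)=\exp(\beta_0S)\lambda_0(t),\qquad S=1(\omega_0^{\mathrm T}X\geqslant\gamma_0),\tag{1}$$
where $\beta_0\neq0$, $|\omega_0|=1$ and $|\gamma_0|<b$ for a known $b$.

*Assumption* 2. The censoring time $C$ is independent of $(X,T^\circ)$, takes values in $(0,\tau]$ and has an atom at $\tau$. The function $\lambda_0$ is positive and integrable on $[0,\tau]$.

*Assumption* 3. The covariate $X$ is $N(0,I_p)$, with $p\geqslant2$ fixed.

The data are $n$ independent copies of $(X,T,\delta)$, where $T=\min(T^\circ,C)$ and $\delta=1(T^\circ\leqslant C)$.

Corollary 1 of Wei & Kosorok (2018) asserts consistency for any nonempty initial sieve, on the ground that the update sends every candidate to $\omega_0$ in the limit. We show in § 2·2 that this is incorrect; their Theorem 1, on dense sieves, is unaffected. Later theory concerns other estimators. Deng et al. (2022) obtain the limit distribution of the unrestricted maximum partial likelihood estimator, whose plane converges at rate $n^{-1}$, and Takeishi (2021) nearly attains that rate by smoothing. We know of no earlier rate or limit distribution for this sieve estimator.

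That double slicing recovers the directions of both slicing variables is known from Li et al. (1999). Rates of order $n^{-1/4}$ caused by a degenerate linearization occur in two-means clustering (Serinko & Babu, 1992; Radchenko, 2008) and in the expectation-maximization algorithm (Dwivedi et al., 2020). Our Theorem 2 rests on the same balance of drift and noise. We know of no counterpart of the random rate in Theorem 1.

## 2. Methodology

### 2·1. The sieve estimator

For a unit vector $\omega$ and $\gamma\in[-b,b]$, put $L=1(\omega^{\mathrm T}X\geqslant\gamma)$. Let $\mathbb P_n$ be the empirical measure and $\mathbb G_n=n^{1/2}(\mathbb P_n-P)$. The log partial likelihood is
$$\ell_n(\beta,\omega,\gamma)=\mathbb P_n[\delta\{\beta L-\log F_n(T)\}],\qquad F_n(t)=\mathbb P_n\{1(T\geqslant t)\exp(\beta L)\}.$$
Let $M_n(\omega,\gamma)$ be its maximum over $\beta$ in a compact symmetric interval with $\beta_0$ in the interior, and let $\tilde\gamma(\omega)$ be any maximizer of $M_n(\omega,\cdot)$ on $[-b,b]$. The sieve estimator maximizes $M_n\{\omega,\tilde\gamma(\omega)\}$ over a given set of directions.

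We identify $\omega$ with $-\omega$ and measure its error by
$$\theta(\omega)=\arccos|\omega^{\mathrm T}\omega_0|,\qquad u(\omega)=\omega/(\omega^{\mathrm T}\omega_0)-\omega_0 .$$
Thus $u$ lies in $\omega_0^\perp$ and $|u|=\tan\theta$. Write $Y=\omega_0^{\mathrm T}X$ and $W=X-Y\omega_0$, so that $W$ is independent of $(Y,T^\circ,C)$.

Fix $H\geqslant2$ slices $I_h=[t_h,t_{h+1})$, where $0=t_1<\cdots<t_H\leqslant\tau$ and $t_{H+1}=\infty$. With $\alpha_h=\mathrm{pr}(T^\circ\in I_h\mid X,T,\delta)$ and $x^{\otimes2}=xx^{\mathrm T}$, define
$$\hat p_{hl}=\mathbb P_n\{\alpha_h1(L=l)\},\qquad \hat m_{hl}=\mathbb P_n\{\alpha_h1(L=l)X\}/\hat p_{hl},$$
$$\hat V(\omega,\gamma)=\sum_{l=0}^1\sum_{h=1}^H\hat p_{hl}(\hat m_{hl}-\bar X)^{\otimes2}.\tag{2}$$

**Definition 1.** *The update $A_n(\omega)$ is the unit vector proportional to $\hat\Sigma^{-1}\hat\nu$, where $\hat\Sigma$ is the sample covariance matrix of $X$ and $\hat\nu$ is the leading eigenvector of $\hat V\{\omega,\tilde\gamma(\omega)\}$. For an initial sieve $\Omega_0$, $\hat\theta$ denotes the angular error of the sieve estimator over $A_n(\Omega_0)$.*

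This is Algorithm 2 of Wei & Kosorok (2018) with fixed slices and the true censoring weights, so the effects found below are not due to the estimation of those weights. If there is no censoring before $t_H$, the $\alpha_h$ are simply the slice indicators.

### 2·2. The update in the population

Let $V(\omega,\gamma)$ be the population version of (2) and $A(\omega,\gamma)$ its leading eigenvector. Put $\pi_s=\mathrm{pr}(S=s)$ and
$$a_{hs}=\mathrm{pr}(T^\circ\in I_h\mid S=s),\qquad\Delta_h=a_{h1}-a_{h0},\qquad\chi(\rho)=\sum_h\frac{\Delta_h^2}{a_{h0}+\rho\Delta_h}.$$
Then $0<\chi<\infty$ on $[0,1]$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Proposition 1** (Population update). *For any distribution of $X$ with finite second moments and $0<E(L)<1$,*
$$V(\omega,\gamma)=\frac{\mathrm{cov}(X,L)^{\otimes2}}{\mathrm{var}(L)}+\sum_{l=0}^1\mathrm{pr}(L=l)\,\chi(\rho_l)\,d_l^{\otimes2},\tag{3}$$
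*where $\rho_l=E(S\mid L=l)$ and $d_l=\mathrm{cov}(X,S\mid L=l)$. Under Assumption 3, if $0<\theta(\omega)<\pi/2$, then for every $\gamma$ the leading eigenvalue is simple and $A(\omega,\gamma)$ lies strictly between $\omega$ and $\omega_0$ on the shorter arc joining them.*

*Proof.* Given $X$, slice $h$ has probability $a_{h0}+S\Delta_h$. Hence $m_{hl}-E(X\mid L=l)=\Delta_hd_l/(a_{h0}+\rho_l\Delta_h)$, and the decomposition of $V$ between and within the values of $L$ is (3).

Under Assumption 3, the range of $V$ lies in the plane spanned by $\omega$ and $\omega_0$. Write $\omega_0=\omega\cos\theta+\omega'\sin\theta$ with $\omega'\perp\omega$. Given $L$, the variable $\omega'^{\mathrm T}X$ is standard normal and independent of $\omega^{\mathrm T}X$. It follows that $\omega'^{\mathrm T}d_l>0$. Also $E(S\mid\omega^{\mathrm T}X)$ is strictly increasing, so $\omega^{\mathrm T}d_l>0$. Thus $V$ has positive entries in the basis $(\omega,\omega')$.

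Next write $\omega=\omega_0\cos\theta+e\sin\theta$ with $e\perp\omega_0$, and decompose $V$ between and within the slices instead. The between part is $\kappa_*\omega_0^{\otimes2}$, where
$$\kappa_*=\chi(\pi_1)\phi(\gamma_0)^2 .$$
The within part is a positive combination of the matrices $\mathrm{cov}(X,L\mid T^\circ\in I_h)^{\otimes2}$. The same argument shows that $V$ has positive entries in the basis $(\omega_0,e)$. By the Perron–Frobenius theorem, the leading eigenvalue is simple and its eigenvector lies in the open positive quadrant of each basis. These quadrants intersect in the cone strictly between $\omega$ and $\omega_0$. □

By continuity and the uniform law of large numbers, for each compact subinterval of $(0,\pi/2)$ there is an $\epsilon>0$ such that, with probability tending to one,
$$\epsilon\leqslant\theta\{A_n(\omega)\}\leqslant\theta(\omega)-\epsilon\tag{4}$$
whenever $\theta(\omega)$ is in that subinterval. The initial sieve $\{\omega\}$ therefore gives an inconsistent estimator, contrary to Corollary 1 of Wei & Kosorok (2018). Their proof replaces $X$ by $E(X\mid T^\circ)$ in $E(X\mid T^\circ\in I_h,L=l)$, which is not permissible because $L$ is not a function of $T^\circ$.

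### 2·3. Orthogonal candidates

Put $v(\gamma)=\Phi(\gamma)\Phi(-\gamma)$ and $\kappa(\gamma)=\phi(\gamma)^2/v(\gamma)$. The function $\kappa$ is even and decreases strictly from $2/\pi$ to zero on $[0,\infty)$. If $e\perp\omega_0$, the two slicing variables are independent and
$$V(e,\gamma)=\kappa_*\omega_0^{\otimes2}+\kappa(\gamma)e^{\otimes2}.\tag{5}$$
The ratio $\kappa_*/\kappa(\gamma_0)$ is the proportion of the variance of $S$ explained by the slices, so it lies in $(0,1)$.

**Definition 2.** *The critical half-width is the number $b_*>|\gamma_0|$ for which $\kappa(b_*)=\kappa_*$.*

By (5), an orthogonal candidate stays where it is if $|\gamma|<b_*$, and jumps to $\omega_0$ if $|\gamma|>b_*$. Such a candidate carries no information about survival, so its threshold is chosen by noise. This is the source of the random rate.

## 3. Rates of convergence

### 3·1. A single update

**Theorem 1** (Random rate). *Suppose that Assumptions 1–3 hold with $p\geqslant4$. Let $\Omega_0$ consist of $N$ independent uniform directions, independent of the data, where $N/n$ is bounded away from zero and infinity. Put $\theta_{\min}=\min_{\omega\in\Omega_0}\theta(\omega)$.*

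(i) *There are events $E_n$, determined by the data, with $\liminf\mathrm{pr}(E_n)>0$, conditionally on which $\hat\theta/\theta_{\min}\to1$ in probability. For $x>0$,*
$$\mathrm{pr}\{N^{1/(p-1)}\hat\theta>x\mid E_n\}\to\exp\left[-\frac{\Gamma(p/2)\,x^{p-1}}{\pi^{1/2}\,\Gamma\{(p+1)/2\}}\right].$$
*If $b<b_*$, then $E_n$ can be taken to be the whole sample space.*

(ii) *If $b>b_*$, then $\liminf\mathrm{pr}\{\hat\theta\leqslant C_0n^{-p/(2p-2)}\}>0$ for some constant $C_0$.*

(iii) *As $b\to\infty$, $\ \lim_{x\to\infty}\liminf_n\mathrm{pr}(n^{1/2}\hat\theta\leqslant x)\to1$.*

The proof is in the Appendix. For example, if $p=4$ and $b>b_*$, a nonvanishing proportion of samples give an error of order $n^{-1/3}$, and a nonvanishing proportion give an error of order at most $n^{-2/3}$. In the former the update achieves nothing. In the latter the estimator beats sliced inverse regression by a power of $n$, through candidates within $n^{-1/2}$ of a right angle to the truth. Part (iii) shows that a wide threshold range makes the slow event rare.

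The slow event also affects the published initial sieve. That sieve has $O(n)$ elements, and it is rotation-equivariant whenever its $K$-means step is.

**Corollary 1** (Failure of root-$n$ consistency). *Let $p\geqslant4$, and let $\Omega_0$ consist of $O(n)$ directions computed from $X_1,\ldots,X_n$ by a possibly randomized rotation-equivariant rule. Then $\liminf\mathrm{pr}\{\hat\theta\geqslant\epsilon n^{-1/(p-1)}\}>0$ for some $\epsilon>0$.*

*Proof.* The law of $\Omega_0$ is rotation-invariant, so the expected number of its elements with $\theta\leqslant2\epsilon n^{-1/(p-1)}$ is $O(\epsilon^{p-1})$. The lower bounds on $\theta\{A_n(\omega)\}$ in the proof of Theorem 1(i) hold on $E_n$ for all $\omega$ simultaneously. Take $\epsilon$ small relative to $\liminf\mathrm{pr}(E_n)$. □

### 3·2. Repeated updates

Since (4) shows that each update makes some progress, it is natural to iterate. The behaviour near $\omega_0$ depends on the costs of the two kinds of misclassification,
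$$w_1=\mathrm{pr}(\delta=1\mid S=0)\{\exp(\beta_0)-1-\beta_0\},\qquad w_0=\mathrm{pr}(\delta=1\mid S=1)\{\exp(-\beta_0)-1+\beta_0\}.$$
Let $z_1=-z_0=\Phi^{-1}\{w_1/(w_0+w_1)\}$, $\psi(z)=\phi(z)-z\Phi(-z)$ and $\mu_l=E(|Y-\gamma_0|\mid S=l)$. Define
$$c=\sum_{l=0}^1\pi_{1-l}\,\chi(l)\,\mu_l\,\psi(z_l)\,\Phi(-z_l)>0,\qquad G_n=\mathbb G_n\left[\left\{\frac{S-\pi_1}{\phi(\gamma_0)}-Y\right\}W\right].$$
The vector $G_n$ is asymptotically $N(0,\sigma^2I_{p-1})$ on $\omega_0^\perp$, where $\sigma^2=1/\kappa(\gamma_0)-1$.

**Proposition 2** (Local expansion). *For every $r_n\to0$, uniformly over $u=u(\omega)$ with $|u|\leqslant r_n$,*
$$u\{A_n(\omega)\}=u-c|u|u+n^{-1/2}G_n+o_P(|u|^2+n^{-1/2}).\tag{6}$$

The survival times thus exert only a quadratic pull towards the truth. The covariates add the same displacement $n^{-1/2}G_n$ at every step.

**Theorem 2** (Iterated update). *Suppose that Assumptions 1–3 hold. Let $A_n^k$ be the $k$-fold update, where $k=k_n\to\infty$.*

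(i) *If $k=o(n^{1/4})$, then $k\,\theta\{A_n^k(\omega)\}\to1/c$ in probability for every fixed $\omega$ with $0<\theta(\omega)<\pi/2$.*

(ii) *If $k/n^{1/4}\to\infty$ and $\bar\theta<\pi/2$, then, uniformly over $\theta(\omega)\leqslant\bar\theta$,*
$$n^{1/4}u\{A_n^k(\omega)\}=G_n/(c|G_n|)^{1/2}+o_P(1).$$

(iii) *In case* (ii), *the estimate $\hat\beta$ at the resulting direction and its profiled threshold satisfies $n^{1/4}(\hat\beta-\beta_0)=-c'\,\mathrm{sgn}(\beta_0)|G_n|^{1/2}+o_P(1)$ for a constant $c'>0$.*

The limit in (ii) has density proportional to $|u|^{p-1}\exp\{-c^2|u|^4/(2\sigma^2)\}$, and $n\theta^4$ converges in distribution to $(\sigma/c)^2\chi^2_{p-1}$. All the starting points coalesce, including $\omega_0$ itself, so a final maximization over them cannot help. By (iii), Wald intervals for the log hazard ratio have limiting coverage zero.

### 3·3. Reversing the update

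Let $\hat\omega_{\mathrm S}$ be the sliced inverse regression estimator that slices on survival time alone. Put $\xi=\sum_h\alpha_hE(Y\mid T^\circ\in I_h)$ and $\varsigma^2=E\{\mathrm{var}(\xi\mid S)\}/\kappa_*^2$.

**Corollary 2** (Reversed update). *For fixed $k\geqslant0$, $n^{1/2}u\{A_n^k(\hat\omega_{\mathrm S})\}$ is asymptotically centred normal with covariance $\{\varsigma^2+(k+1)^2\sigma^2\}I_{p-1}$. For the direction of $2\hat\omega_{\mathrm S}-A_n(\hat\omega_{\mathrm S})$, with the signs of the two vectors aligned, the covariance is $\varsigma^2I_{p-1}$.*

*Proof.* The calculation in Lemma A2 with $L$ omitted gives $n^{1/2}u(\hat\omega_{\mathrm S})=\mathbb G_n\{(\xi/\kappa_*-Y)W\}+o_P(1)$. Since $E(\xi\mid X)=\kappa_*(S-\pi_1)/\phi(\gamma_0)$, this is $G_n$ plus an uncorrelated term with covariance $\varsigma^2I_{p-1}$. By (6), each update adds $G_n$ and the reversed update subtracts it. □

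## 4. Other covariate distributions

The first term of (3) points along the line joining the means of the two sides, as in a step of two-means clustering. It governs the derivative of the update beyond the normal case. The following condition replaces Assumption 3; its last part is the linearity condition of Wei & Kosorok (2018).

*Condition* 1. The covariate $X$ has mean zero, identity covariance and a positive continuous density bounded by a multiple of $(1+|x|)^{-p-3}$, and $E(W\mid Y)=0$.

Let $f$ be the density of $Y$. The function $f^*(\gamma)=E\{Y1(Y\geqslant\gamma)\}$ is also a density, that of the zero-bias transform of $Y$ (Goldstein & Reinert, 1997).

**Proposition 3** (Derivative of the update). *Under Condition 1, as $(\omega,\gamma)\to(\omega_0,\gamma_0)$,*
$$u\{A(\omega,\gamma)\}=J(\gamma_0)u+o(|u|+|\gamma-\gamma_0|),\qquad J(\gamma)=\frac{f(\gamma)}{f^*(\gamma)}E(W^{\otimes2}\mid Y=\gamma).$$
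*On $\omega_0^\perp$, the matrix $J(\gamma)$ is positive definite and $\int J(\gamma)f^*(\gamma)\,\mathrm d\gamma=I_{p-1}$. Hence either $J\equiv I_{p-1}$, or $J$ has an eigenvalue above one on some interval of thresholds.*

*Proof.* By (A2) in the Appendix, $d_l=O(|u|+|\gamma-\gamma_0|)$, so the second term of (3) is negligible. By the same formula, $\mathrm{cov}(X,L)$ has component $f^*(\gamma_0)+o(1)$ along $\omega_0$, and its orthogonal component is $f^*(\gamma_0)J(\gamma_0)u+o(|u|+|\gamma-\gamma_0|)$. Positive definiteness follows from positivity of the density, and the integral is $E(W^{\otimes2})$. If the continuous matrix $I_{p-1}-J$ is everywhere nonnegative definite, it must therefore vanish. □

Exact recovery would require $J=0$, so it fails for every such distribution. If $Y$ is double exponential, $W$ is independent normal and $\gamma_0=0$, then $J=2I_{p-1}$ and the update doubles a small error.

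## 5. Future work

Theorem 1(ii) is an upper bound, and we have not shown that its exponent is sharp. It uses uniform candidates. For the $K$-means sieve we have only the lower bound in Corollary 1, and consistency after one update remains to be proved. We have not treated further regression covariates, estimated censoring weights, or censoring that depends on $X$.

The results are asymptotic, and we have not run simulations. When the hazard ratio is large, some slices are almost pure and $c$ can be large, so (6) may describe only a small neighbourhood of $\omega_0$. Together with Theorem 1(iii), this may explain the good performance reported at $n=100$.

## Appendix

### Preliminaries

Half-space indicators form a Vapnik–Chervonenkis class, and bounded monotone functions have entropy $O(1/\epsilon)$ (van der Vaart & Wellner, 1996, §§ 2.6–2.7). Let $\ell$, $F$ and $M$ be the population versions of $\ell_n$, $F_n$ and $M_n$. Since $F$ is bounded away from zero on $[0,\tau]$, the quantities $\hat p_{hl}$, $\hat m_{hl}$, $\hat\Sigma$, $F_n$, $\ell_n$, $\partial\ell_n/\partial\beta$ and $M_n$ are uniformly within $O_P(n^{-1/2})$ of their limits.

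Let $g$ be a fixed function with $|g|$ at most a multiple of $1+|Y|$. If the parameters of $L$ and $L'$ are within $d$ of each other, then $E(g^2|L-L'|)=O(d)$. The local maximal inequality for Vapnik–Chervonenkis-type classes (Chernozhukov et al., 2014, Corollary 5.1) then gives, for $d\geqslant n^{-1/2}$,
$$\sup_{L,L',t}|\mathbb G_n\{g\,1(T\geqslant t)(L-L')\}|=O_P(d^{1/2}\log n).\tag{A1}$$
Put $\varrho_n=n^{-1/4}\log n$. We say that an expansion holds locally if it holds uniformly on every shrinking sequence of neighbourhoods. Its relative remainder is then arbitrarily small, with limiting probability arbitrarily near one, on a sufficiently small fixed neighbourhood.

Near $\omega_0$, write $u=re$ with $|e|=1$, and put $y=\gamma(1+r^2)^{1/2}-\gamma_0$. Then $L=1(Y\geqslant\gamma_0+y-u^{\mathrm T}W)$. For affine $g$, integration over $Y$ and dominated convergence give, under Assumption 3 or Condition 1,
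$$E\{g(X)L(1-S)\}=f(\gamma_0)E\{g(X)(u^{\mathrm T}W-y)_+\mid Y=\gamma_0\}+o(r+|y|).\tag{A2}$$
The same holds with $S(1-L)$ on the left and $(y-u^{\mathrm T}W)_+$ on the right.

### Candidates near the true direction

**Lemma A1.** (i) *Locally as $r\to0$, the value of $y$ at $\tilde\gamma(\omega)$ is $z_1r+o_P(r+n^{-1/4})$.*

(ii) *Let $\theta^*$ be the smallest angular error in a possibly data-dependent sieve. On events where $\theta^*=o_P(1)$, the sieve estimator has error $\{1+o_P(1)\}\theta^*+O_P(n^{-1/2})$. Where $\theta^*=O_P(n^{-1/2})$, the last term improves to $O_P(n^{-1/2}\varrho_n)$.*

*Proof.* The difference $\ell(\beta_0,\omega_0,\gamma_0)-\ell(\beta,\omega,\gamma)$ is an integral of Kullback–Leibler divergences over the risk sets. It vanishes only if $\beta L-\beta_0S$ is constant. Thus the continuous function $M$ is maximized only at the true plane.

Let $q_l=\mathrm{pr}(L=l,S\neq l)$ and $q=q_0+q_1$. Expanding $\log F$ and using the compensator of the failure process gives
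$$\ell(\beta_0,\omega,\gamma)-\ell(\beta_0,\omega_0,\gamma_0)=E\big(\delta[1+\beta_0(L-S)-\exp\{\beta_0(L-S)\}]\big)+O(q^2),$$
which equals $-w_0q_0-w_1q_1+O(q^2)$. With $\bar L(t)=E\{1(T\geqslant t)L\exp(\beta_0L)\}/F(t)$, the score at $\beta_0$ is
$$\int_0^\tau E\big[1(T\geqslant t)\{L-\bar L(t)\}\{\exp(\beta_0S)-\exp(\beta_0L)\}\big]\lambda_0(t)\,\mathrm dt=-\{\exp(\beta_0)-1\}(j_0q_0+j_1q_1)+O(q^2)\tag{A3}$$
for constants $j_0,j_1>0$. The information is bounded away from zero, so maximization over $\beta$ adds only $O(q^2)$. By (A2), with $\zeta$ standard normal,
$$M(\omega_0,\gamma_0)-M(\omega,\gamma)=R(r,y)+o(r+|y|),\tag{A4}$$
$$R(r,y)=\phi(\gamma_0)E\{w_1(r\zeta-y)_++w_0(y-r\zeta)_+\}.$$

The function $R$ is continuous, positively homogeneous and at least a positive multiple of $r+|y|$. For each $r\geqslant0$ it has the unique minimizer $y=z_1r$. By compactness, for each $\epsilon>0$ the excess $R(r,y)-R(r,z_1r)$ is at least a positive multiple of $r+|y|$ whenever $|y-z_1r|\geqslant\epsilon r$. The profiled $y$ is locally $o_P(1)$, and $\sup|M_n-M|=O_P(n^{-1/2})$. Hence either $|y-z_1r|<\epsilon r$ or $r+|y|=O_P(n^{-1/2})$, which proves (i).

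For (ii), the selected plane is consistent. Compare it, using (A4), with the best direction in the sieve at $y=z_1r$. This gives the first claim. If $\theta^*=O_P(n^{-1/2})$, it also shows that both planes are within $O_P(n^{-1/2})$ of the truth. By (A3), so are the maximizers in $\beta$ of $\ell_n$ and $\ell$ at those planes. Now
$$\ell_n-\ell=(\mathbb P_n-P)[\delta\{\beta L-\log F(T)\}]-\mathbb P_n\{\delta(F_n/F-1)(T)\}+O_P(n^{-1}).$$
By (A1) and the smoothness of $F$ in $(\beta,q_0,q_1)$, this varies by $O_P(n^{-1/2}\varrho_n)$ over such a neighbourhood. Repeating the comparison gives the second claim. □

*Proof of Proposition* 2. Evaluate all quantities at $\gamma=\tilde\gamma(\omega)$, and let $m_l=E(X\mid L=l)$. We have
$$\mathrm{pr}(L=1)\,d_1=-E\{(X-m_1)L(1-S)\},\qquad \mathrm{pr}(L=0)\,d_0=E\{(X-m_0)S(1-L)\}.$$
Using (A2), Lemma A1(i), $E(\zeta-z)_+=\psi(z)$ and $E\{\zeta(\zeta-z)_+\}=\Phi(-z)$, we obtain
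$$d_l=r\phi(\gamma_0)\pi_l^{-1}\{\mu_l\psi(z_l)\omega_0-\Phi(-z_l)e\}+o_P(r+n^{-1/4}).$$

Let $\hat d$ be the sample covariance of $X$ and $L$. Since $\sum_h\alpha_h=1$,
$$\hat V=\frac{\hat d^{\otimes2}}{\mathbb P_nL\,(1-\mathbb P_nL)}+\hat V',\qquad \hat V'=\sum_{h,l}\hat p_{hl}(\hat m_{hl}-\hat m_l)^{\otimes2}=\sum_l\pi_l\chi(l)d_l^{\otimes2}+o_P(r^2+n^{-1/2}).$$
The rank-one term has eigenvalue $\kappa(\gamma_0)+o_P(1)$ and eigenvector $\omega_0+o_P(1)$. The component of $\hat V'\omega_0$ in $\omega_0^\perp$ is $-\kappa(\gamma_0)cr^2e+o_P(r^2+n^{-1/2})$. First-order perturbation of a simple eigenvector therefore gives
$$\hat\nu\propto\hat d/\phi(\gamma)-cr^2e+o_P(r^2+n^{-1/2}).$$
Because $\mathrm{cov}(X,L)=\phi(\gamma)\omega$ exactly,
$$\hat\Sigma^{-1}\hat d/\phi(\gamma)=\omega+n^{-1/2}\mathbb G_n\left[\left\{\frac{L-\Phi(-\gamma)}{\phi(\gamma)}-\omega^{\mathrm T}X\right\}X\right]+O_P(n^{-1}).$$
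By asymptotic equicontinuity, the component of this empirical process in $\omega_0^\perp$ is $G_n+o_P(1)$. Passing to the coordinate $u$ gives (6). □

### Candidates near a right angle

Write $\omega=s\omega_0+(1-s^2)^{1/2}e$, with $e$ a unit vector in $\omega_0^\perp$, and put $x=n^{1/2}s$. Let $\Lambda$ be the marginal cumulative hazard of $T^\circ$, $\varepsilon=\delta-\Lambda(T)$ and $\eta=E(Y\varepsilon)$. Then $\eta$ is a positive multiple of $E(S\varepsilon)$, which has the sign of $\beta_0$, so $\eta\ne0$. With $g_\gamma(\zeta)=\{1(\zeta\geqslant\gamma)-\Phi(-\gamma)\}/v(\gamma)^{1/2}$ and $\kappa=\kappa(\gamma)$, define
$$Z_n(e,\gamma)=\mathbb G_n\{\varepsilon g_\gamma(e^{\mathrm T}W)\},\qquad K_n=\mathbb G_n\{(\xi/\kappa_*-Y)W\},$$
and, for $|\gamma|>b_*$,
$$B(\gamma)=\frac{\kappa(1-\kappa_*)}{\kappa_*-\kappa},\qquad Q_n(e,\gamma)=\frac{\mathbb G_n\{\kappa\xi e^{\mathrm T}W/\kappa_*+\kappa^{1/2}(Y-\xi)g_\gamma(e^{\mathrm T}W)\}}{\kappa_*-\kappa}.$$

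**Lemma A2.** (i) *The threshold $\tilde\gamma(\omega)$ maximizes a function of $\gamma$ that equals $|Z_n(e,\gamma)+x\eta\kappa(\gamma)^{1/2}|$ up to a remainder. Uniformly in $(e,\gamma)$, the remainder is $o_P(1+|x|)$ locally as $s\to0$, and is $O_P(\varrho_n)$ on $|x|\leqslant1$.*

(ii) *Let $b_*<b'<b$. Uniformly over candidates with $|x|\leqslant1$ whose threshold $\gamma=\tilde\gamma(\omega)$ satisfies $|\gamma|\geqslant b'$,*
$$n^{1/2}u\{A_n(\omega)\}=K_n+\{Q_n(e,\gamma)+B(\gamma)x\}e+O_P(\varrho_n).$$

*Proof.* Abbreviate $g_\gamma(\omega^{\mathrm T}X)$ to $g$. For any square-integrable function $D$ of $(Y,T,\delta)$, the Hermite expansion of $g_\gamma$ gives
$$|E(Dg)-s\kappa^{1/2}E(DY)|\leqslant s^2\{E(D^2)\}^{1/2}.\tag{A5}$$

Let $\hat\Lambda$ be the pooled Nelson–Aalen estimator and $\hat\varepsilon=\delta-\hat\Lambda(T)$. Since $\mathbb P_n\hat\varepsilon=0$, the score of $\ell_n$ at $\beta=0$ is $v(\gamma)^{1/2}\mathbb P_n(\hat\varepsilon g)$. The function $\hat\Lambda-\Lambda$ is a difference of bounded monotone functions and is uniformly $O_P(n^{-1/2})$. The entropy bound for the supremum of an empirical process (van der Vaart & Wellner, 1996, Theorem 2.14.1), with envelope $O(n^{-1/2})$ and entropy integral $O(n^{1/4})$, gives $\sup|\mathbb G_n\{(\hat\varepsilon-\varepsilon)g\}|=O_P(n^{-1/4})$. Together with (A5), this yields
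$$n^{1/2}\mathbb P_n(\hat\varepsilon g)=\mathbb G_n(\varepsilon g)+x\eta\kappa^{1/2}+O_P(|xs|+|s|+n^{-1/4}).$$

By (A5), the information at $\beta$ is $v(\gamma)E(\delta)\{1+O_P(|s|+|\beta|+n^{-1/2})\}$. Concavity in $\beta$ then implies
$$M_n(\omega,\gamma)-\ell_n(0,\omega,\gamma)=\frac{\{\mathbb P_n(\hat\varepsilon g)\}^2}{2E(\delta)}\{1+O_P(|s|+n^{-1/2})\},$$
and $\ell_n(0,\omega,\gamma)$ does not depend on $(\omega,\gamma)$. Take square roots and replace $\mathbb G_n(\varepsilon g)$ by $Z_n(e,\gamma)$, using equicontinuity for the first remainder and (A1) for the second. This proves (i).

For (ii), $\hat V$ differs from (5) by $O_P(n^{-1/2})$, and $\kappa_*-\kappa$ is bounded away from zero. If $\Pi$ is the projection onto $\omega_0^\perp$, then
$$\Pi\hat\nu=(\kappa_*I_p-\kappa e^{\otimes2})^{-1}\Pi\hat V\omega_0+O_P(n^{-1}).$$
Put $p_h=E(\alpha_h)$, $\bar y_h=E(Y\mid T^\circ\in I_h)$ and $\hat y_{hl}=\omega_0^{\mathrm T}(\hat m_{hl}-\bar X)$. Then
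$$\begin{aligned}\Pi\hat V\omega_0&=\sum_{h,l}\mathbb P_n\{\alpha_h1(L=l)(W-\bar W)\}\{\bar y_h+(\hat y_{hl}-\bar y_h)\}\\&=\mathbb P_n(\xi W)+\phi(\gamma)e\sum_hp_h(\hat y_{h1}-\hat y_{h0})+O_P(n^{-1})\\&=\mathbb P_n(\xi W)+\kappa^{1/2}e\,\mathbb P_n\{(Y-\xi)g\}+O_P(n^{-1}).\end{aligned}$$
As $E(Y\xi)=\kappa_*$, (A5) gives $E\{(Y-\xi)g\}=s\kappa^{1/2}(1-\kappa_*)+O(s^2)$. Multiplication by $\hat\Sigma^{-1}$ subtracts $\mathbb P_n(YW)+O_P(n^{-1})$ from $\Pi\hat\nu$. Collecting terms and applying (A1) proves (ii). □

### Proof of Theorem 1

*Part* (i). Suppose first that $b\geqslant b_*$, and fix $b''\in(0,b_*)$. The process $Z_n$ converges weakly to a continuous centred Gaussian process, whose support is the closure of its reproducing kernel Hilbert space. That space contains $(e,\gamma)\mapsto E\{D(|W|^2)g_\gamma(e^{\mathrm T}W)\}$ for every polynomial $D$.

The conditional means $E\{D(|W|^2)\mid e^{\mathrm T}W\}$ range over all even polynomials. For Hermite polynomials, $E\{\mathrm{He}_{2j}(\zeta)g_\gamma(\zeta)\}=\kappa(\gamma)^{1/2}\mathrm{He}_{2j-1}(\gamma)$. Hence the support contains every continuous odd function of $\gamma$.

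Choose such a function $z$ with $z(b''/2)=3$ and $z(\gamma)=0$ for $|\gamma|\geqslant b''$. The event $\sup|Z_n-z|<1$ has probability bounded away from zero for large $n$. On it, for every $(e,x)$, the criterion in Lemma A2(i) is at most $1+|x\eta|\kappa(b'')^{1/2}$ on $|\gamma|\geqslant b''$. At one of $\gamma=\pm b''/2$ it is at least $2+|x\eta|\kappa(b''/2)^{1/2}$. The gap exceeds a positive multiple of $1+|x|$. Thus, for small $s_0>0$, the event
$$E_n=\{\,|\tilde\gamma(\omega)|\leqslant b''\text{ whenever }|\omega^{\mathrm T}\omega_0|\leqslant s_0\,\}$$
has $\liminf\mathrm{pr}(E_n)>0$. If $b<b_*$, take $b''=b$, and $E_n$ is certain.

Fix a small $r_0>0$. Consider the compact set of $(\omega,\gamma)$ such that $\theta(\omega)\geqslant\arctan r_0$ and either $|s|\geqslant s_0$ or $|\gamma|\leqslant b''$. By Proposition 1 and (5), on this set $V$ has a simple leading eigenvalue and $A(\omega,\gamma)\ne\pm\omega_0$. Hence on $E_n$, apart from an event of vanishing probability, all candidates outside $\{|u|\leqslant r_0\}$ have updates bounded away from $\pm\omega_0$.

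Inside that ball, (6) gives
$$|u\{A_n(\omega)\}-u|\leqslant2c|u|^2+O_P(n^{-1/2})$$
uniformly, with limiting probability as near one as we please when $r_0$ is small. Since $p\geqslant4$, $\theta_{\min}$ is of larger order than $n^{-1/2}$. The smallest error in $A_n(\Omega_0)$ is therefore $\{1+o_P(1)\}\theta_{\min}$ on $E_n$, and by Lemma A1(ii) so is $\hat\theta$.

Finally, $\Omega_0$ is independent of $E_n$. As $t\to0$, a uniform direction has $\theta\leqslant t$ with probability asymptotic to $\Gamma(p/2)t^{p-1}/[\pi^{1/2}\Gamma\{(p+1)/2\}]$. This gives the stated limit.

*Part* (ii). Let $\epsilon_n=n^{-1/(2p-2)}$, so that $\epsilon_n\geqslant n^{-1/6}$. Fix $b'\in(b_*,b)$, and put $C_1=\max_{[b',b]}B$ and
$$\Psi_n(e,x,\gamma)=e^{\mathrm T}K_n+Q_n(e,\gamma)+B(\gamma)x.$$
Call $e$ *good* if $|e^{\mathrm T}K_n|>1$ and there is an interval of length $\epsilon_n$ in $[-1,1]$ with the following property. For each $x$ in it, every $\gamma$ that maximizes $|Z_n(e,\gamma)+x\eta\kappa(\gamma)^{1/2}|$ to within $\varrho_n\log n$ lies in $[b',b]$ and satisfies $|\Psi_n(e,x,\gamma)|\leqslant C_1\epsilon_n$. Goodness depends only on the variables $(Y_i,T_i,\delta_i,e^{\mathrm T}W_i)$.

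We first show that a fixed $e$ is good with probability bounded away from zero. Arrange the observations in decreasing order of $e^{\mathrm T}W_i$. In this order the $\varepsilon_i$ remain independent, bounded and centred. If $U_j$ denotes their $j$th partial sum, then
$$\{nv(\gamma)\}^{1/2}Z_n(e,\gamma)=U_{j(\gamma)}-\Phi(-\gamma)U_n,\qquad j(\gamma)=n\Phi(-\gamma)+O_P(n^{1/2})$$
uniformly in $\gamma$. The partial sums can be coupled with a Brownian motion to within $O_P(\log n)$ (Komlós et al., 1976). By the Brownian modulus of continuity, $\sup_\gamma|Z_n(e,\gamma)-Z^{(n)}(\gamma)|=O_P(\varrho_n)$, where $Z^{(n)}$ has the law of a fixed process $Z$. This $Z$ is a multiple of a standardized Brownian bridge, that is, a stationary Ornstein–Uhlenbeck process in the time $\log\{\Phi(\gamma)/\Phi(-\gamma)\}$.

On a compact interval, such a process is equivalent in law to a multiple of Brownian motion with a normal starting point. On either side of its maximum, Brownian motion falls away as a rescaled meander (Denisov, 1984). A meander is equivalent in law to a three-dimensional Bessel process (Imhof, 1984), which almost surely exceeds $t^{2/3}$ for all small $t$ (Dvoretzky & Erdős, 1951). Since $Z$ also has full support, there is an $m$ for which the following event has positive probability: some $\gamma^*\in[b'+1/m,b]$ satisfies
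$$Z(\gamma^*)-Z(\gamma)\geqslant|\gamma-\gamma^*|^{2/3}/m,\qquad Z(\gamma^*)+Z(\gamma)\geqslant1/m\qquad(|\gamma|\leqslant b).\tag{A6}$$

Because $\kappa^{1/2}$ is Lipschitz, there is a nonrandom $x_0\in(0,1)$ such that adding $x\eta\kappa^{1/2}$ with $|x|\leqslant x_0$ preserves both inequalities, with $2m$ in place of $m$. Suppose that $Z^{(n)}$ satisfies (A6). For such $x$, apart from an event of vanishing probability, the approximate maximizers in the definition of goodness are within $O\{(\varrho_n\log n)^{3/2}\}$ of $\gamma^*$. At each of them, (A1) gives
$$\Psi_n(e,x,\gamma)=B(\gamma^*)(x-x_n^*)+O_P(n^{-3/16}\log^3n),\qquad x_n^*=-\frac{e^{\mathrm T}K_n+Q_n(e,\gamma^*)}{B(\gamma^*)}.$$
The remainder is $o_P(\epsilon_n)$, since $3/16>1/6$. Up to vanishing probability, $e$ is therefore good if $Z^{(n)}$ satisfies (A6), $|e^{\mathrm T}K_n|>1$ and $|x_n^*|<x_0/2$.

The triple $\{Z^{(n)},e^{\mathrm T}K_n,Q_n(e,\cdot)\}$, with $Q_n$ restricted to $[b',b]$, has a Gaussian weak limit $(Z,K,Q)$. Put $Y'=Y-E(Y\mid S)$, which is nondegenerate and is uncorrelated with $\varepsilon$ and $\xi$. Consider the two variables
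$$Y'e^{\mathrm T}W,\qquad Y'\{g_\gamma(e^{\mathrm T}W)-\kappa^{1/2}e^{\mathrm T}W\}.$$
Both are uncorrelated with the summands of $Z_n$. Their cross-covariance matrix with the summands of $e^{\mathrm T}K_n$ and $Q_n(e,\gamma)$ is triangular, with nonzero diagonal entries $-\mathrm{var}(Y')$ and $\mathrm{var}(Y')\kappa^{1/2}(1-\kappa)/(\kappa_*-\kappa)$. Hence, given $Z$, the pair $\{K,Q(\gamma^*)\}$ is nonsingular normal, and the three requirements have positive probability in the limit.

The law of $Z^{(n)}$ does not depend on $n$, so the indicator of (A6) can be approximated in mean by continuous functions, uniformly in $n$. The other two requirements are open conditions, and the location of the maximum is almost surely a continuous functional. The portmanteau theorem now gives $\liminf\mathrm{pr}(e\text{ is good})>0$.

Next let $\mathcal E_n$ be the set of good $e$ with $|K_n-(e^{\mathrm T}K_n)e|\leqslant\epsilon_n$, and let $|\mathcal E_n|$ be its uniform measure. For fixed $e$, condition on the variables that determine goodness. The vector $K_n-(e^{\mathrm T}K_n)e$ is then exactly centred normal in $p-2$ dimensions, with covariance $\mathbb P_n\{(\xi/\kappa_*-Y)^2\}I_{p-2}$, and the scalar factor has a positive limit. By symmetry in $e$, $E|\mathcal E_n|\geqslant C_2\epsilon_n^{p-2}$ for some $C_2>0$ and all large $n$. Every member of $\mathcal E_n$ is within angle $\epsilon_n$ of $\pm K_n$, so $|\mathcal E_n|\leqslant C_3\epsilon_n^{p-2}$ always. Therefore
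$$\mathrm{pr}(|\mathcal E_n|\geqslant C_2\epsilon_n^{p-2}/2)\geqslant C_2/(2C_3).$$

On this event, the candidates with $e\in\mathcal E_n$ and $x$ in the associated interval have uniform measure at least a constant multiple of $n^{-1/2}\epsilon_n^{p-1}=n^{-1}$. Thus $\Omega_0$ contains one of them with probability bounded away from zero. By Lemma A2, apart from an event of vanishing probability, all of them satisfy
$$|u\{A_n(\omega)\}|\leqslant(C_1+2)n^{-1/2}\epsilon_n=(C_1+2)n^{-p/(2p-2)}.$$
Since $\varrho_n=o(\epsilon_n)$, Lemma A1(ii) gives the result.

*Part* (iii). The element of $\Omega_0$ with smallest $|s|$ has $x=o_P(1)$ and is independent of the data. By Lemma A2(i), its threshold converges in distribution to the maximizer of $|Z|$ on $[-b,b]$. When that threshold exceeds $b_*+1$ in absolute value, Lemmas A2(ii) and A1(ii) give $\hat\theta=O_P(n^{-1/2})$. The limiting probability of this tends to one as $b\to\infty$, because a stationary Ornstein–Uhlenbeck process is almost surely unbounded on the line. □

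### Proof of Theorem 2

Fix a small $r_0>0$. By (4), with probability tending to one, every orbit under consideration enters $\{|u|\leqslant r_0/2\}$ within a nonrandom number $k_0$ of steps. In case (i), its point of entry is also bounded away from zero.

For (i), fix a small $\epsilon>0$. By (6), we can take $r_0\leqslant\epsilon$ and $C_4$ so that, with limiting probability at least $1-\epsilon$, an update changes $|u|$ by $-\{c+O(\epsilon)\}|u|^2$ whenever $C_4n^{-1/4}\leqslant|u|\leqslant r_0$. Each step then increases $1/|u|$ by $c+O(\epsilon)$. Since $k=o(n^{1/4})$, the orbit remains in this range up to step $k$, and (i) follows.

For (ii), let $u_*=n^{-1/4}G_n/(c|G_n|)^{1/2}$, so that $c|u_*|u_*=n^{-1/2}G_n$. Put $a=|u|+|u_*|$ and $D=|u-u_*|$. Direct calculation gives
$$(|u|u-|u_*|u_*)^{\mathrm T}(u-u_*)\geqslant aD^2/2,\qquad\big||u|u-|u_*|u_*\big|\leqslant aD.$$
Hence, when $ca\leqslant1/2$, the leading terms in (6) multiply $D$ by at most $(1-ca+c^2a^2)^{1/2}\leqslant1-ca/4$.

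Fix $\epsilon\in(0,1)$. Since $1/|G_n|=O_P(1)$, the remainder in (6) is locally $o_P(a^2)$. For small $r_0$, with limiting probability at least $1-\epsilon$, the distance $D^+$ after an update therefore satisfies
$$D^+\leqslant(1-ca/4)D+c\epsilon a^2/24\qquad(|u|\leqslant r_0).$$
We have $D\leqslant a\leqslant D+2|u_*|$. If $D\geqslant\epsilon|u_*|$, then $\epsilon a\leqslant3D$ and so $D^+\leqslant D-cD^2/8$. If $D<\epsilon|u_*|$, then $a\leqslant3|u_*|$ and so $D^+\leqslant\epsilon|u_*|$. Every orbit thus stays in the ball after entering it, and at step $k$
$$D\leqslant\max\left\{\epsilon|u_*|,\ \frac{8}{c(k-k_0)}\right\}.$$
This proves (ii).

For (iii), part (ii), Lemma A1(i) and (A2) give $q_l=\phi(\gamma_0)\psi(z_l)|u_*|+o_P(n^{-1/4})$ at the fitted plane. The sample score at $\beta_0$ differs from (A3) by $O_P(n^{-1/2})$, and the information has a positive limit. Expanding the score equation about $\beta_0$ completes the proof. □
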